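\documentclass[conference, a4paper]{IEEEtran}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Soft Covering with Fast Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random codebook soft covers with such high probability that it can withstand exponentially many adversarial actions, but it has no known fast decoder. For any finite alphabet and any $1<d<c$, we construct a random ensemble of codes of block-length $n$ with encoding and decoding time $\Ot(n^c)$. With failure probability $e^{-n^d}$, it soft covers for any given channel, with or without memory, whose information density typically stays a fixed margin below the rate. The decoder also resists jamming based on what has been observed. For general finite myopic channels, with adaptive probing allowed, this gives almost-linear-time codes without a shared key at every rate between the adversary's mutual information and the receiver's, provided that a single-letter non-symmetrizability condition holds. The codes achieve capacity when these conditions hold for an optimal input. They are semantically secure at rates up to the difference of the two informations, and in polynomial time they also tolerate rate-limited leakage with memory from any class with polynomial-length descriptions. The total variation and the error probability decay polynomially in $n$.
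\end{abstract}

\section{Soft Covering and Decoding}

Wyner's soft-covering lemma \cite{wyner} describes an observer who receives less information than the rate of a random codebook. Such an observer cannot tell a codeword from an i.i.d.\ sequence. Cuff \cite{cuff} showed that the exceptional codebooks have super-exponentially small probability, so that one codebook deceives exponentially many observers. This is what coding against an adversary requires, since she chooses how to look at the transmission after the code is published.

In such applications the same codebook must be decoded by a receiver whose information may be only slightly greater than the adversary's. Fast decoding calls for structure, and soft covering calls for that structure to be invisible. This paper shows that the two demands are compatible.

For an illustration, let the adversary read any $40\%$ of the bits of a binary codeword, one after another, and then flip any $11\%$. No rate above $1-h(0.11)\approx 0.5$ is possible, where $h$ is the binary entropy. A concatenated code is a poor choice, because she can concentrate her flips on chosen inner blocks. One might hide the blocks with a permutation selected by a short seed and let the receiver try every seed. But she can try seeds as well, and reading a few inner blocks is enough to test one. A long seed avoids this search, but it must then be delivered over the same channel.

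Our codes use a secret that grows. A root of $O(\log n)$ bits selects the positions and the code of a first, very short block. The root and the data in that block select the positions and the code of a second block, which is longer by a small constant factor, and so on. Each block adds more entropy than the adversary removes, and the accumulated surplus hides the next block entirely. The component codes may therefore be as structured as we like. The receiver starts from every root, and wrong roots die off as fast as the blocks grow. In the example, the result is a code of rate $0.49$, of which $0.08$ is secret, with encoding and decoding time $O(n^{1.01})$.

The construction uses neither the binary alphabet nor the additive noise of this example. We prove a soft-covering theorem for arbitrary channels (Theorem~\ref{thm:cover}), a matching decoding theorem (Theorem~\ref{thm:decode}), and a coding theorem for general finite-alphabet adversaries who are less informed than the receiver and cannot symmetrize the channel (Theorem~\ref{thm:channel}).

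There are three limitations. The codes are drawn at random and are not explicit. The errors are inverse polynomials, whereas the total variation in \cite{cuff} is exponentially small. Any inverse polynomial can be had in polynomial time, but in almost-linear time the exponent is small. Finally, the constants are too large for practical use.

\section{Literature}

Soft covering for general channels is due to Han and Verd\'u \cite{han-verdu}. Its high-probability form \cite{cuff} was used in \cite{gcp} to find the semantic-security capacity of the wiretap channel of type II with a noisy main channel, and in \cite{wang} against an adversary who also flips bits. Ruzomberka et al.\ \cite{ruzomberka} proved a soft-covering lemma under limited independence. Their codes have short descriptions but come without a fast decoder. Chou \cite{chou} gave efficient codes for many wiretap models with uncertain eavesdroppers, and left an arbitrarily varying main channel as an open problem.

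A jammer who acts on a noisy view of the codeword is called myopic. Sarwate \cite{sarwate} found the capacity of such channels when a secret key is shared. Dey, Jaggi, and Langberg \cite{djl} removed the key for sufficiently myopic jammers, using unstructured random codes. Their general theorem assumes an output that is a deterministic function of input and state, together with an entropy inequality. Section~\ref{sec:app} shows that their hypotheses imply ours. Our non-symmetrizability condition extends that of Csisz\'ar and Narayan \cite{cn} for a jammer who sees nothing. A myopic form of symmetrizability was used in \cite{budkuley} to study when the capacity is positive.

Efficient capacity-achieving codes are known for oblivious additive errors \cite{gs}, for a class of other oblivious channels \cite{dobrushin}, and for bit flips computed by circuits of a fixed polynomial size, at error fractions below $1/4$ \cite{ss}. The closest work for a myopic jammer is that of Li et al.\ \cite{li}. They give polynomial-time codes for a binary channel in which the jammer sees random erasures of the codeword and then erases. We know of no published efficient codes for general myopic channels.

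Several ingredients are borrowed. Reducing a key to logarithmic length goes back to Ahlswede \cite{ahlswede}, and scrambling adversarial noise by a secret permutation to Lipton \cite{lipton}; see also \cite{gs}. Hashing a message prefix to generate the next symbols is the principle of spinal codes \cite{spinal}. Limited independence is used against a bounded family of tests in \cite{tv}. Our truncation argument adapts the proof that random sampling preserves min-entropy rate \cite{nz,vadhan}. The component codes are concatenated codes \cite{forney}, and the last step of the decoder is a pairwise comparison in the spirit of \cite{cn}. The new element is the tree of hidden blocks of geometrically growing length, together with its analysis.

\section{Main Results}

Logarithms are in base two, and $\Ot$ hides powers of $\log n$. Bold letters denote words of length $n$, $\hat I$ denotes the mutual information of a joint type, and $\avg$ denotes a uniform average.

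Fix finite alphabets ${\cal X}$ and ${\cal Y}$, a distribution $Q$ with full support on ${\cal X}$, rates $0<R_0\le R$, and a margin $0<\gamma\le\min\{1,R_0/4\}$. Fix also a rational-valued score $\phi:{\cal X}^2\times{\cal Y}\to[-1,1]$ with $\phi(x,x',y)=-\phi(x',x,y)$, and write
\begin{equation}
\Phi(\bx,\bx',\by)=\sum_{i=1}^n\phi(x_i,x_i',y_i).
\end{equation}

For any $1<d<c$, Section~\ref{sec:ensemble} defines an ensemble of codes with the following features.
\begin{itemize}
\item A code is specified by $\Ot(n^c)$ fair random bits, which are public.
\item Codewords $\bx(w)$ are indexed by bit strings $w$ of a fixed length between $nR$ and $nR+O(\log n)$. The last $\lfloor n(R-R_0)\rfloor$ bits form the \emph{message} $m$. The set of indices with message $m$ is ${\cal I}_m$.
\item The encoder and the decoder $\hat w(\by)$ are deterministic. Given $Q$ to $O(\log n)$ digits, each runs in worst-case time $\Ot(n^c)$ on a random-access machine.
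\end{itemize}

The first two theorems hold with
\begin{equation}
\varepsilon_n=n^{-\delta(c-d)},
\end{equation}
for some $\delta>0$ that depends only on $Q$, ${\cal Y}$, $R_0$, $R$, and $\gamma$. They hold for all $n$ above a threshold that depends only on these parameters, $c$, and $d$.

\begin{theorem}[Soft covering]
\label{thm:cover}
Fix any channel from ${\cal X}^n$ to any output space. Let $Q_Z$ be its output distribution and $\imath(\bX;Z)$ its information density when $\bX\sim Q^n$. Let $P_{Z|m}$ be its output distribution on input $\bx(w)$, with $w$ uniform on ${\cal I}_m$. With probability at least $1-e^{-n^d}$ over the code, every $m$ satisfies
\begin{equation}
\|P_{Z|m}-Q_Z\|_{TV}\le\mathbb{P}\big(\imath(\bX;Z)>n(R_0-4\gamma)\big)+\varepsilon_n .
\end{equation}
\end{theorem}

The number of random bits is nearly the least possible. If $R<H(Q)$, the one-bit channel that tests membership in one particular codebook defeats that codebook. An ensemble with $s$ random bits therefore fails on some channel with probability at least $2^{-s}$.

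In the next theorem, $\Pi$ should be thought of as the posterior law of the input and the received word, given what an adversary saw and did, when the input is i.i.d.

\begin{theorem}[Decoding]
\label{thm:decode}
Fix a set ${\cal B}\subseteq{\cal X}^n$ and a measure $\Pi$ on ${\cal X}^n\times{\cal Y}^n$ of total mass $|\Pi|\le1$. Suppose that
\begin{enumerate}
\item[(a)] its first marginal satisfies $\Pi_{\bX}\le2^{n(R_0-4\gamma)}Q^n$;
\item[(b)] $\hat I(\bx;\by)\ge R+4\gamma$ on the support of $\Pi$;
\item[(c)] $\Pi\{\Phi(\bX,\bx',\bY)\le\gamma n\}\le2^{-\gamma n}$ for each $\bx'\in{\cal B}$.
\end{enumerate}
Then the following holds with probability at least $1-e^{-n^d}$ over the code. If all codewords lie in ${\cal B}$, then for every $m$,
\begin{equation}
\avg_{w\in{\cal I}_m}\ \sum_{\by:\,\hat w(\by)=w}\frac{\Pi(\bx(w),\by)}{Q^n(\bx(w))}\ \ge\ |\Pi|-\varepsilon_n .
\label{eq:decode}
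\end{equation}
\end{theorem}

We now describe the adversary. The model consists of finite alphabets ${\cal A},{\cal Z},{\cal S}$, channels $V(z|x,a)$ and $W(y|x,a,z,s)$, a nonempty closed convex set $\Gamma$ of distributions on ${\cal A}\times{\cal S}$, and a leakage rate $\rho\ge0$. It also includes families ${\cal F}_n$ of subsets of ${\cal X}^n$, fixed before the code is drawn, with $\log|{\cal F}_n|=O(n^\nu)$ for some $\nu\ge1$. The adversary knows the code, has unlimited computing power, and acts in three steps.
\begin{enumerate}
\item She visits each coordinate once, in an adaptively chosen order. At coordinate $i$ she chooses a probe $a_i$ and sees $z_i\sim V(\cdot|x_i,a_i)$.
\item She partitions ${\cal X}^n$ into at most $2^{\rho n}$ members of ${\cal F}_n$ and learns which cell $F$ contains $\bx$.
\item She chooses states $\bs$. The receiver then gets independent letters $y_i\sim W(\cdot|x_i,a_i,z_i,s_i)$.
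\end{enumerate}
Whatever she observes, the joint type of $(\ba,\bs)$ must lie in $\Gamma$. Her \emph{transcript} is everything that she has seen and done. When $\rho=0$ the second step is void, and we take $\nu=1$.

Let ${\cal J}$ be the set of laws of $(X,X',A,Z,S,Y)$ such that
\begin{gather}
P_{AS}\in\Gamma,\quad P_{XAZ}=Q\,P_AV,\quad P=P_{XX'AZS}\,W, \label{eq:J1}\\
I(X;S,X'|A,Z)\le\rho,\qquad I(X';Z|A)\le R. \label{eq:J2}
\end{gather}
Here $X'\in{\cal X}$ stands for a codeword that the adversary tries to pass off as the true one. Define
\begin{equation}
I_E=\rho+\max_{\cal J}I(X;Z|A),\qquad I_B=\min_{\cal J}I(X;Y).
\end{equation}
Neither depends on $R$, since $X'$ may be constant. Call the model \emph{symmetrizable at $(Q,R)$} if, for some law in ${\cal J}$, the triples $(X,X',Y)$ and $(X',X,Y)$ have the same distribution.

\begin{theorem}[Myopic adversaries]
\label{thm:channel}
Suppose that $I_E<R_0\le R<I_B$ and that the model is not symmetrizable at $(Q,R)$. Then there are $\gamma$, $\phi$, and $\delta>0$ such that, for any $\nu<d<c$ and $n$ large enough, the code has the following properties with probability at least $1-2^{-n^d}$. For every message $m$ and every strategy of the adversary, with $w$ uniform on ${\cal I}_m$,
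\begin{enumerate}
\item[(i)] $\mathbb{P}(\hat w(\bY)\ne w)\le n^{-\delta(c-d)}$;
\item[(ii)] the law of the transcript is within $n^{-\delta(c-d)}$, in total variation, of its law under the input $Q^n$.
\end{enumerate}
In particular, if $\rho=0$, encoding and decoding can be done in time $O(n^{1+\epsilon})$ for any fixed $\epsilon>0$.
\end{theorem}

If all of $w$ is data, (i) gives a deterministic code of rate $R$ under average error. If the bits outside $m$ are private randomness, we get a code of rate $R-R_0$ under maximal error, and (ii) makes it semantically secure.

\subsection{The Ensemble}
\label{sec:ensemble}

Throughout, $n$ is large, and the constants in $\Omega(\cdot)$ do not depend on $c$ or $d$. Let
\begin{equation*}
K=2^{\lceil c\log n\rceil},\quad \Delta=(c-d)\log n,\quad \eta=\frac{\gamma}{12(R+1)} .
\end{equation*}
Thus $K\ge n^d2^\Delta$, and a bound $2^{-\Omega(\Delta)}$ has the form $\varepsilon_n$. Such a bound absorbs powers of $\log n$.

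\emph{Blocks.} Write $n=b_1+\dots+b_N$ and $n_j=b_1+\dots+b_j$. Take $b_j=\lceil\eta(\Delta+n_{j-1})\rceil$ for as long as this fits, and add the remainder to the last block. Then
\begin{equation}
\eta(\Delta+n_{j-1})\le b_j\le3\eta(\Delta+n_{j-1}).
\label{eq:blocks}
\end{equation}
It follows that $N=O(\log n)$, $b_j\le b_{j+1}\le4b_j$, $b_N=\Omega(n)$, and $b_N\le\gamma n/3$.

\emph{Indices.} An index is $w=(k,w_1,\dots,w_N)$, where the \emph{root} $k$ has $\log K$ bits and $w_j$ has $\lceil Rb_j\rceil$ bits. A prefix $(k,w_1,\dots,w_j)$ is a \emph{node} of depth $j$.

\emph{Outer codes.} Let $\ell$ be a large constant, to be chosen in Lemma~\ref{lem:true}. Put
\begin{equation*}
\lambda=\lceil(R+2\gamma)\ell\rceil,\quad g_j=\lfloor b_j/\ell\rfloor,\quad e_j=\lceil Rb_j\rceil+\lceil\gamma b_j\rceil .
\end{equation*}
Fix a binary code from $e_j$ bits to $g_j\lambda$ bits that corrects a fraction $\zeta>0$ of errors and can be constructed, encoded, and decoded in time $\Ot(b_j)$. Its rate is at most $\frac{R+\gamma}{R+2\gamma}+o(1)$, so $\zeta$ can be taken to depend only on $R$ and $\gamma$. Such codes are standard: concatenate two Reed--Solomon codes and a code of length $O(\log\log b_j)$ found by search \cite{forney,justesen}. We let the outer decoder return some $e_j$-bit string on every input.

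\emph{Labels.} Each node of depth $j-1$ carries a \emph{level-$j$ label} with three parts:
\begin{itemize}
\item moves $n_{j-1}+1,\dots,n_j$ of a shuffle of the array $(1,\dots,n)$, where move $i$ swaps entry $i$ with one of the entries $i,\dots,n$;
\item a mask of $e_j$ bits;
\item $g_j$ tables, each listing $2^\lambda$ words of ${\cal X}^\ell$, and $b_j-g_j\ell$ filler letters.
\end{itemize}
Under the \emph{nominal law}, all of these are independent, the moves and masks are uniform, and every letter has law $Q$.

\emph{Encoder.} Let $\Lambda$ be a sequence of labels, one for each level. Its moves define a permutation of the coordinates. Block $j$ occupies the coordinates found in entries $n_{j-1}+1,\dots,n_j$, which are determined by the first $j$ labels. To fill block $j$, append $\lceil\gamma b_j\rceil$ zeros to $w_j$, add the mask modulo two, and apply the outer code. Cut the result into $g_j$ pieces of $\lambda$ bits, and look up each piece in its own table. Write the resulting \emph{segments} of length $\ell$, followed by the fillers, into the block. This defines $\bx(w,\Lambda)$. The codeword is $\bx(w)=\bx(w,\Lambda(w))$, where $\Lambda(w)$ lists the labels of the prefixes of $w$.

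For fixed $w$ and nominal $\Lambda$, the word $\bx(w,\Lambda)$ has law $Q^n$. It is independent of the permutation, the masks, and the unused table entries.

\emph{Generating the labels.} A level-$j$ label is computed from $O(b_j\log n)$ fair bits. The mask is copied directly. Each move and each letter uses $O(\log n)$ bits of its own, so that its probabilities have relative error at most $K^{-3}$. A path involves $O(n)$ such choices. Hence the law of the labels on a path, or on any part of one, is pointwise within a factor $1\pm1/K$ of nominal.

The bits come from random polynomials. Let
\begin{equation}
t_j=\lceil Kb_1/b_j\rceil .
\end{equation}
Take a binary field whose elements have $O(b_j\log n)$ bits, enough to hold a node of depth $j-1$ or the bits for its label. The irreducible polynomials $z^{2\cdot3^i}+z^{3^i}+1$ supply such fields. For each $r\in\{1,\dots,\log K\}$ and $\beta\in\{0,1\}$, draw an independent uniform polynomial $G_{j,r,\beta}$ of degree less than $t_j$. A node $u$ whose root has bits $k_r$ takes the bits for its label from
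\begin{equation}
\sum_{r=1}^{\log K}G_{j,r,k_r}(u).
\end{equation}
The values of one polynomial are uniform and $t_j$-wise independent, which gives two properties.
\begin{enumerate}
\item[(P1)] Different levels are independent, and the labels of level $j$ are $t_j$-wise independent.
\item[(P2)] Fix $(r,\beta)$ and condition on all polynomials except $G_{1,r,\beta},\dots,G_{N,r,\beta}$. The labels of nodes with $k_r\ne\beta$ are then fixed. Those with $k_r=\beta$ keep their marginal laws and satisfy (P1).
\end{enumerate}

\emph{Decoder.} Let ${\cal L}_0$ be the set of all $K$ roots. For each $u\in{\cal L}_{j-1}$, compute its label and read $\by$ on its block $j$. In each segment, select the table entry of largest empirical mutual information with $\by$. Decode the outer code and remove the mask. If the last $\lceil\gamma b_j\rceil$ bits are zero, we say that $u$ \emph{passes}, and we extend $u$ by the remaining bits and place it in ${\cal L}_j$. Each root has at most one descendant in each list.

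Finally, scan ${\cal L}_N$ while holding one candidate. A new candidate $w'$ replaces the held candidate $w''$ if $\Phi(\bx(w'),\bx(w''),\by)>0$. Output the last one held. By antisymmetry, a candidate with a positive score against every other is the output.

The decoder gives up if ${\cal L}_N$ is empty or if $|{\cal L}_{j-1}|>t_j$ at some level. In the analysis, ${\cal L}_j(\by)$ denotes the lists formed without this cap.

\emph{Cost.} We have $t_jb_j=\Ot(K)$, so the polynomials take $\Ot(K)$ bits. At level $j$, each polynomial is evaluated at no more than $t_j$ points, which takes time $\Ot(t_jb_j)$ by fast multipoint evaluation \cite{gathen}. Each node needs $\Ot(b_j)$ further work, if its partial shuffle and partial codeword are kept in dictionaries. The final scan makes at most $t_N=\Ot(K/n)$ comparisons, each of cost $\Ot(n)$. The total is $\Ot(n^c)$. The same bound holds for the encoder, which follows one path.

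\subsection{Two Concentration Bounds}

\begin{lemma}
\label{lem:level}
Let $\xi_u\in[0,B]$ be $t_j$-wise independent, where $B=4\cdot2^{\Delta/2-b_j}/K$, and let $\mu=\mathbb{E}\sum_u\xi_u$. Then
\begin{equation}
\mathbb{P}\Big(\Big|\sum_u\xi_u-\mu\Big|>2^{-\Delta/4}(1+\mu)\Big)\le8\cdot4^{-n^d}.
\end{equation}
\end{lemma}

\begin{proof}
For even $t\ge4$ and $t$-wise independent variables in $[0,B]$, the inequality of Bellare and Rompel \cite{br} bounds the probability of a deviation $\omega$ by
\begin{equation*}
8\left(\frac{tB\mu+t^2B^2}{\omega^2}\right)^{t/2}.
\end{equation*}
Take $t=2\lceil2n^d/b_j\rceil$. Then $4\le t\le6n^d/b_j\le t_j$. Since $b_j\ge24$ for large $n$, we have $tB\le2^{-\Delta/2-b_j}\le1$. With $\omega=2^{-\Delta/4}(1+\mu)$, the ratio in parentheses is at most $2^{\Delta/2}tB\le2^{-b_j}$. Finally, $b_jt/2\ge2n^d$.
\end{proof}

\begin{lemma}
\label{lem:sample}
Let $\psi$ be a function of an ordered sample of $b$ coordinates, drawn uniformly without replacement. Suppose that $\psi$ changes by at most $D$ for each entry changed. Then $\mathbb{P}(\psi-\mathbb{E}\psi>\omega)\le e^{-\omega^2/(8D^2b)}$ for $\omega>0$.
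\end{lemma}

\begin{proof}
Reveal the entries in order. The completions that follow two possible values of the next entry can be coupled by transposing these values, which changes at most two entries. The martingale differences are thus at most $2D$, and Azuma's inequality applies.
\end{proof}

\subsection{Covering}

The next lemma is the central step. After a truncation, the codebook weighted by a likelihood ratio behaves as the nominal law does.

\begin{lemma}
\label{lem:transfer}
Let $\pi\le2^{n(R_0-4\gamma)}Q^n$ be a measure of mass at most one, and let $L=\pi/Q^n$. There is a function $\tilde L$, determined by $\pi$, with $0\le\tilde L(w,\Lambda)\le L(\bx(w,\Lambda))$ and the following property. For any $m$ and any fixed function $f(w,\Lambda)\in[0,1]$, except with probability $8N4^{-n^d}$,
\begin{equation}
\Big|\avg_{w\in{\cal I}_m}(\tilde Lf)(w,\Lambda(w))-\avg_{w\in{\cal I}_m}\mathbb{E}_{\rm nom}[Lf]\Big|\le2^{-\Omega(\Delta)},
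\label{eq:transfer}
\end{equation}
where $\mathbb{E}_{\rm nom}[Lf]$ is the mean of $L(\bx(w,\Lambda))f(w,\Lambda)$ for nominal $\Lambda$. The same holds for the half of ${\cal I}_m$ with $k_r=\beta$, under the conditioning in (P2).
\end{lemma}

\begin{proof}
\emph{Truncation.} Complete $\pi$ to the probability measure $\bar\pi=\pi+(1-|\pi|)Q^n$. Its density $\bar L$ satisfies $L\le\bar L\le2^{1+n(R_0-4\gamma)}$. Let $\bar\pi_i(x_i|x^{i-1})$ be its conditional laws, chosen arbitrarily where undefined, and set
\begin{equation}
\jmath_i(\bx)=\log\left(\frac{\bar\pi_i(x_i|x^{i-1})}{Q(x_i)}+\frac\gamma2\right).
\end{equation}
These functions are bounded in absolute value by a constant. Moreover,
\begin{align*}
\mathbb{E}_{\bar\pi}\frac{2^{\sum_i\jmath_i}}{\bar L}
&\le\sum_{\bx}\prod_i\Big(\bar\pi_i(x_i|x^{i-1})+\frac\gamma2Q(x_i)\Big)\\
&=(1+\gamma/2)^n .
\end{align*}
Since $1+\gamma/2<2^\gamma$, Markov's inequality gives $\sum_i\jmath_i\le n(R_0-3\gamma)$ outside a set of $\bar\pi$-probability $2^{-\Omega(n)}$.

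Let $T_j$ be the set of coordinates in the first $j$ blocks. Let ${\cal E}$ be the event that $\bx=\bx(w,\Lambda)$ satisfies
\begin{equation}
\sum_{i\in T_j}\jmath_i(\bx)\le\theta_j\triangleq\frac\Delta4+(R_0-2\gamma)n_j\quad\forall j,
\end{equation}
and define $\tilde L=L\mathbf{1}_{\cal E}$.

Under the nominal law reweighted by $\bar L$, the word $\bx$ has law $\bar\pi$ and is independent of the uniform permutation. Given a word with $\sum_i\jmath_i\le n(R_0-3\gamma)$, a violation at level $j$ requires a deviation of $\Delta/4+\gamma n_j$ in a sample of size $n_j$. Since $(\Delta/4+\gamma n_j)^2\ge\gamma\Delta n_j$, Lemma~\ref{lem:sample} and a union bound over $j$ give
\begin{equation}
\mathbb{E}_{\rm nom}[L-\tilde L]\le\mathbb{E}_{\rm nom}[\bar L\mathbf{1}_{{\cal E}^c}]\le2^{-\Omega(\Delta)} .
\label{eq:loss}
\end{equation}

On the other hand, for every $j$,
\begin{equation*}
\tilde L\le2^{\theta_j}\prod_{i\notin T_j}\frac{\bar\pi_i(x_i|x^{i-1})}{Q(x_i)} .
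\end{equation*}
Given the first $j$ labels, the set $T_j$ and its letters are fixed, and the other letters are nominally i.i.d.\ with law $Q$. The product then has mean one, as is seen by summing out those letters in decreasing order of $i$. Allowing for rounding, every $w$ satisfies
\begin{equation}
\mathbb{E}\big[\tilde L(w,\Lambda(w))\,\big|\,\text{levels }1,\dots,j\big]\le2\cdot2^{\theta_j}.
\label{eq:condbound}
\end{equation}

\emph{Revealing the levels.} Let $M_j$ be the conditional expectation of the first average in \eqref{eq:transfer}, given levels $1,\dots,j$. Then $M_N$ is that average. By \eqref{eq:loss} and the rounding bound, $M_0$ is within $2^{-\Omega(\Delta)}$ of the second average. In particular, $M_0\le2$.

Group the indices by their prefix $u$ of depth $j-1$, and write $M_j=\sum_u\xi_u$ accordingly. Given the earlier levels, $\xi_u$ is a function of the label of $u$ alone. So the $\xi_u$ are $t_j$-wise independent, and their sum has mean $M_{j-1}$.

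After the root, at least the first $nR_0$ bits of an index in ${\cal I}_m$ are free. Hence the fraction of indices with prefix $u$ is at most $2K^{-1}2^{-R_0n_{j-1}}$, where the factor two allows for the half with $k_r=\beta$. By \eqref{eq:condbound},
\begin{equation}
\xi_u\le\frac4K\,2^{\Delta/4-2\gamma n_{j-1}+R_0b_j}\le\frac4K\,2^{\Delta/2-b_j}.
\end{equation}
The last step uses $(R+1)b_j\le\frac\gamma4(\Delta+n_{j-1})$, from \eqref{eq:blocks}. This is where the surplus of the earlier blocks pays for the whole of block $j$.

By Lemma~\ref{lem:level}, except with probability $8N4^{-n^d}$, each ratio $(1+M_j)/(1+M_{j-1})$ is within $2^{-\Delta/4}$ of one. Then $|M_N-M_0|\le6N2^{-\Delta/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\pi_z$ be the posterior of $\bX$ given $Z=z$, restricted to the words with $\imath(\bx;z)\le n(R_0-4\gamma)$. The density of $P_{Z|m}$ with respect to $Q_Z$ satisfies
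\begin{equation*}
D_m(z)\ge\avg_{w\in{\cal I}_m}\frac{\pi_z(\bx(w))}{Q^n(\bx(w))}.
\end{equation*}
Apply Lemma~\ref{lem:transfer} to $\pi_z$ with $f=1$, and call $z$ bad if \eqref{eq:transfer} fails for some $m$. By Fubini's theorem and Markov's inequality, the bad outputs have $Q_Z$-measure at most $1/K$, except with probability
\begin{equation*}
K\,2^{nR}\,8N4^{-n^d}\le e^{-n^d}.
\end{equation*}
Every other output has $[1-D_m(z)]_+\le1-|\pi_z|+2^{-\Omega(\Delta)}$. The total variation is $\int[1-D_m]_+\,dQ_Z$, and $\int(1-|\pi_z|)\,dQ_Z$ is the probability in the statement.
\end{proof}

\subsection{Decoding}

We show that the lists stay short, that they contain the true index, and that the other members lose the final comparison. One observation is used twice. Fix $\by$ and the labels above a node of depth $j-1$. Because its mask is uniform and independent of the rest of its label, the node passes with probability at most $2^{-\gamma b_j}$.

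\begin{lemma}
\label{lem:short}
Except with probability $N|{\cal Y}|^n2^{-K}$, we have $|{\cal L}_{j-1}(\by)|\le t_j$ for every $\by$ and every $j\le N$.
\end{lemma}

\begin{proof}
Fix $\by$. We have $|{\cal L}_0|=K=t_1$. Let $j<N$, condition on the levels before $j$, and suppose that $|{\cal L}_{j-1}|\le t_j$. The labels of the nodes in this list are then fully independent. A union bound over its subsets shows that more than $t_{j+1}$ nodes pass with probability at most
\begin{equation*}
2^K2^{-\gamma b_jt_{j+1}}\le2^{K-\gamma Kb_1/4}\le2^{-K}.
\end{equation*}
Now sum over $j$ and $\by$.
\end{proof}

Whether $w\in{\cal L}_N(\by)$ depends only on $w$, $\by$, and the labels on the path of $w$. The event therefore makes sense for any label sequence $\Lambda$.

\begin{lemma}
\label{lem:true}
For a large enough constant $\ell$, the following holds. Fix $w$ and a pair with $\hat I(\bx;\by)\ge R+4\gamma$. For nominal $\Lambda$ conditioned on $\bx(w,\Lambda)=\bx$, the probability that $w\notin{\cal L}_N(\by)$ is at most $2^{-\Omega(\Delta)}$.
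\end{lemma}

\begin{proof}
Under this conditioning the permutation is still uniform, and the unused table entries are still independent with law $Q^\ell$. Consider block $j$ on the path of $w$.

Call a segment \emph{weak} if the empirical mutual information of $\bx$ and $\by$ on it is below $R+3\gamma$. A segment is a uniform sample of $\ell$ coordinates. Apply Lemma~\ref{lem:sample} to the entries of its joint type and use the uniform continuity of mutual information. For $\ell$ large, the segment is weak with probability at most $\zeta/4$. Changing one position alters the number of weak segments by at most one. By Lemma~\ref{lem:sample} again, that number exceeds $\zeta g_j/2$ with probability $2^{-\Omega(b_j)}$.

Call a segment \emph{confused} if an unused entry of its table has empirical mutual information at least $R+3\gamma$ with $\by$ there. Given the positions and masks, these events are independent. By the method of types, each has probability at most
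\begin{equation*}
2^\lambda(\ell+1)^{|{\cal X}||{\cal Y}|}2^{-\ell(R+3\gamma)},
\end{equation*}
which is at most $\zeta/4$ for $\ell$ large. By Hoeffding's inequality, more than $\zeta g_j/2$ segments are confused with probability $2^{-\Omega(b_j)}$.

A segment that is neither weak nor confused is decoded correctly. Outside the two exceptional events, the outer decoder therefore succeeds. Sum over $j$, using $b_j\ge\eta\Delta$.
\end{proof}

In the next lemma, $(\bX,\bY)$ is governed by $\Pi$ and has no relation to the code.

\begin{lemma}
\label{lem:rival}
Let $\Pi$ and ${\cal B}$ satisfy (c). Except with probability $8\cdot4^{-n^d}$, if all codewords lie in ${\cal B}$ then
\begin{equation}
\Pi\{\exists w'\in{\cal L}_N(\bY):\Phi(\bX,\bx(w'),\bY)\le0\}\le2^{-\Omega(\Delta)} .
\label{eq:rival}
\end{equation}
\end{lemma}

\begin{proof}
Condition on the levels before $N$. For a node $u$ of depth $N-1$, let $p(u)=\Pi\{u\in{\cal L}_{N-1}(\bY)\}$. Then $\sum_up(u)\le K$. Call $u$ \emph{heavy} if $p(u)>2^{-\gamma n/2}$, and \emph{light} otherwise.

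For light $u$, let $\xi_u$ be the $\Pi$-measure of the event that $u\in{\cal L}_{N-1}(\bY)$ and $u$ passes. It is a function of the label of $u$, and
\begin{equation*}
\xi_u\le2^{-\gamma n/2}\le2^{-b_N}/K,\qquad \mathbb{E}\sum_u\xi_u\le K2^{-\gamma b_N}.
\end{equation*}
By Lemma~\ref{lem:level}, except with the stated probability, the event that ${\cal L}_N(\bY)$ contains a child of a light node has measure at most $2^{-\Omega(\Delta)}$.

There are at most $K2^{\gamma n/2}$ heavy nodes. For each, pick one codeword $\bx'_u$ below it. If these lie in ${\cal B}$, then (c) shows that $\Phi(\bX,\bx'_u,\bY)>\gamma n$ for all heavy $u$, outside a set of measure $K2^{-\gamma n/2}$. Any other codeword below $u$ differs from $\bx'_u$ in at most $b_N$ coordinates. The score against it is thus at least $\gamma n-2b_N>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
By (a), Lemma~\ref{lem:transfer} applies to $\pi=\Pi_{\bX}$. Fix $m$. We use the lemma for several functions, all with the same $\tilde L$. In defining them, put $\bx=\bx(w,\Lambda)$ and draw $\bY$ from $\Pi(\cdot|\bx)$, chosen arbitrarily if $\pi(\bx)=0$.

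First, $f=1$ gives $\avg\tilde L\ge|\Pi|-2^{-\Omega(\Delta)}$.

Second, let $f_0$ be the probability that $w\notin{\cal L}_N(\bY)$. By (b) and Lemma~\ref{lem:true}, $\mathbb{E}_{\rm nom}[Lf_0]\le2^{-\Omega(\Delta)}$. Hence $\avg\tilde Lf_0\le2^{-\Omega(\Delta)}$.

Third, for each $(r,\beta)$, let $f_{r,\beta}$ be the probability that some $w'\in{\cal L}_N(\bY)$ with $k'_r\ne\beta$ has $\Phi(\bx,\bx(w'),\bY)\le0$. This function of $\bx$ depends on the code, but only through the labels of nodes with $k'_r\ne\beta$. It is therefore fixed under the conditioning in (P2), and Lemma~\ref{lem:transfer} applies to it on the half of ${\cal I}_m$ with $k_r=\beta$. The mean $\mathbb{E}_{\rm nom}[Lf_{r,\beta}]$ is at most the left side of \eqref{eq:rival}. When \eqref{eq:rival} holds, the average of $\tilde Lf_{r,\beta}$ over this half is thus at most $2^{-\Omega(\Delta)}$.

All of these applications, for all $m$, together with Lemmas~\ref{lem:short} and~\ref{lem:rival}, fail with total probability at most
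\begin{equation*}
2^{O(n)}\big(4^{-n^d}+2^{-K}\big)\le e^{-n^d}.
\end{equation*}
Suppose that none fails and that all codewords lie in ${\cal B}$. The cap on the lists is never exceeded. If $w\in{\cal L}_N(\bY)$, every other member of the list has a different root, which differs from that of $w$ in some bit. The probability that $\hat w(\bY)=w$ is therefore at least $1-f_0-\sum_rf_{r,k_r}$. So the left side of \eqref{eq:decode} is at least
\begin{equation*}
\avg_{w\in{\cal I}_m}\tilde L\Big(1-f_0-\sum_{r=1}^{\log K}f_{r,k_r}\Big)\ge|\Pi|-2^{-\Omega(\Delta)}. \qedhere
\end{equation*}
\end{proof}

\subsection{The Union Bound}

There may be doubly exponentially many strategies. We take the union bound over the posteriors that they produce, which are far fewer.

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
\emph{The score.} The conditions \eqref{eq:J1} define a compact convex set, on which $H(X|A,Z)$ and $H(Z|A)$ are linear. Conditional entropy is concave, so both informations in \eqref{eq:J2} are convex there. Thus ${\cal J}$ is compact and convex, and so is the set of differences $P_{XX'Y}-P_{X'XY}$. By hypothesis this set excludes zero, so some linear functional is positive on it. Take one with rational coefficients, antisymmetrize it, and rescale. This gives a score with $\min_{\cal J}\mathbb{E}\phi(X,X',Y)>0$.

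For $\kappa>0$, let ${\cal J}_\kappa$ consist of the laws with $P_{AS}\in\Gamma$ and
\begin{align}
\|P_{XAZ}-Q\,P_AV\|_1&\le\kappa, \label{eq:k1}\\
\|P-P_{XX'AZS}\,W\|_1&\le\kappa, \label{eq:k2}\\
I(X;S,X'|A,Z)&\le\rho+3\kappa, \label{eq:k3}\\
I(X';Z|A)&\le R+\kappa. \label{eq:k4}
\end{align}
These compact sets decrease to ${\cal J}$ as $\kappa\downarrow0$. Let $V_Q(z|a)=\sum_xQ(x)V(z|x,a)$, and let $C$ bound $|\log(V/V_Q)|$ wherever $V>0$. Fix $\kappa$ so small that
\begin{equation}
\begin{gathered}
I_E+(C+1)\kappa<R_0,\\
\min_{{\cal J}_\kappa}I(X;Y)>R,\qquad\min_{{\cal J}_\kappa}\mathbb{E}\phi>0 .
\end{gathered}
\label{eq:slack}
\end{equation}

\emph{Posteriors.} We may fix the adversary's coins. Let $P_0$ denote probability when her strategy is run on $\bX\sim Q^n$. A transcript $\tau$ determines a \emph{record} $v=(\ba,\bz,\bs,F)$, and its probability given $\bx$ is $\mathbf{1}_F(\bx)\prod_iV(z_i|x_i,a_i)$. Put
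\begin{equation*}
\pi_v(\bx)=\prod_i\frac{Q(x_i)V(z_i|x_i,a_i)}{V_Q(z_i|a_i)} .
\end{equation*}
This is the posterior after her first step. The posterior of $(\bX,\bY)$ given the whole transcript is
\begin{equation}
\Pi^0_v(\bx,\by)=\pi_v(\bx|F)\prod_iW(y_i|x_i,a_i,z_i,s_i).
\end{equation}
It depends on the record alone. Over all strategies, there are $2^{O(n^\nu)}$ possible records.

Call $v$ \emph{regular} if $\pi_v(F)\ge2^{-(\rho+\kappa)n}$. Her partition has at most $2^{\rho n}$ cells, so the record is irregular with $P_0$-probability at most $2^{-\kappa n}$.

Fix a regular $v$ and any word $\bx'$, and consider the joint type of $(\bX,\bx',\ba,\bz,\bs,\bY)$. Under $\pi_v$ the letters $X_i$ are independent, with laws depending only on $(a_i,z_i)$. By the method of types, \eqref{eq:k3} fails with $\pi_v$-probability at most $n^{O(1)}2^{-(\rho+3\kappa)n}$. Conditioning on $F$ multiplies this by at most $2^{(\rho+\kappa)n}$. Hoeffding's inequality, given $\bX$, handles \eqref{eq:k2}. Hence, uniformly in $v$ and $\bx'$,
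\begin{equation}
\Pi^0_v\{\text{\eqref{eq:k2} or \eqref{eq:k3} fails}\}\le2^{-\Omega(n)} .
\label{eq:typ}
\end{equation}

Let $\bx^\circ$ be a constant word. For regular $v$, let $\Pi_v$ be the restriction of $\Pi^0_v$ to the pairs for which $(\bx,\bx^\circ,\ba,\bz,\bs,\by)$ has its type in ${\cal J}_\kappa$. For irregular $v$, let $\Pi_v=0$. Under $P_0$, each newly visited pair $(X_i,Z_i)$ has law $Q(x)V(z|x,a_i)$ given the past. By Azuma's inequality, \eqref{eq:k1} fails with probability $2^{-\Omega(n)}$. Together with \eqref{eq:typ}, this shows that for every strategy,
\begin{equation}
\sum_\tau P_0(\tau)\,|\Pi_{v(\tau)}|\ge1-2^{-\Omega(n)} .
\label{eq:mass}
\end{equation}

\emph{Applying Theorem~\ref{thm:decode}.} Let
\begin{equation*}
{\cal B}_v=\{\bx':\hat I(\bx';\bz|\ba)\le R+\kappa\}.
\end{equation*}
By regularity and \eqref{eq:k1}, the first marginal of $\Pi_v$ is at most $2^{n(I_E+(C+1)\kappa)}Q^n$. On the support of $\Pi_v$ we have $\hat I(\bx;\by)\ge\min_{{\cal J}_\kappa}I(X;Y)$. For $\bx'\in{\cal B}_v$, the type of $(\bX,\bx',\ba,\bz,\bs,\bY)$ lies in ${\cal J}_\kappa$ outside a set of $\Pi_v$-measure $2^{-\Omega(n)}$, by \eqref{eq:typ}. In view of \eqref{eq:slack}, one small constant $\gamma$ makes (a), (b), and (c) true for every pair $(\Pi_v,{\cal B}_v)$. The conclusion of Theorem~\ref{thm:decode} then holds for all records at once, except with probability
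\begin{equation*}
2^{O(n^\nu)}e^{-n^d}\le2^{-n^d}.
\end{equation*}
Fix such a code, a message, and a strategy.

We next check that the codebook usually lies in ${\cal B}_v$. For a fixed word $\bx'$ and a fixed kernel $U$, the product
\begin{equation*}
\prod_i\frac{U(z_i|x'_i,a_i)}{V_Q(z_i|a_i)}
\end{equation*}
has $P_0$-mean at most one, being a supermartingale in the order of the visits. When $U$ is the conditional type of $\bz$ given $(\bx',\ba)$, the product is at least $2^{n\hat I(\bx';\bz|\ba)}$. There are polynomially many conditional types, so $P_0(\bx'\notin{\cal B}_v)\le n^{O(1)}2^{-n(R+\kappa)}$. There are $n^{O(1)}2^{nR}$ codewords. Hence
\begin{equation}
P_0(\text{some codeword is not in }{\cal B}_v)\le2^{-\Omega(n)} .
\label{eq:inB}
\end{equation}

Let $P_m$ denote probability when the input is $\bx(w)$, with $w$ uniform on ${\cal I}_m$. By Bayes' rule,
\begin{equation*}
P_m(\tau,\,\hat w=w)=P_0(\tau)\avg_{w\in{\cal I}_m}\sum_{\by:\,\hat w(\by)=w}\frac{\Pi^0_v(\bx(w),\by)}{Q^n(\bx(w))} .
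\end{equation*}
If the codebook lies in ${\cal B}_v$, this is at least $P_0(\tau)(|\Pi_v|-\varepsilon_n)$. With \eqref{eq:mass} and \eqref{eq:inB}, we obtain
\begin{equation*}
\sum_\tau\min\{P_0(\tau),\,P_m(\tau,\,\hat w=w)\}\ge1-\varepsilon_n-2^{-\Omega(n)} .
\end{equation*}
The sum is at most the probability of correct decoding. It is also at most one minus the total variation between the two laws of the transcript. Both claims follow after decreasing $\delta$.
\end{proof}

\section{Applications}
\label{sec:app}

\emph{Myopic channels.} Take $\rho=0$, a single probe, and a channel $W(y|x,s)$, with no input constraint. The capacity is at most
\begin{equation}
C^*=\max_Q\ \min_{P_{S|Z}:\,P_S\in\Gamma}I(X;Y);
\end{equation}
see \cite{sarwate} and \cite[Theorem~III.5]{djl}. Suppose that a maximizing $Q$, viewed on its support, has $I(X;Z)<C^*$, and that the model is not symmetrizable at $(Q,R)$ for any $R<C^*$. Then Theorem~\ref{thm:channel} shows that the capacity without a key is $C^*$, and that it is achieved in time $O(n^{1+\epsilon})$.

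A simple sufficient condition for non-symmetrizability is that $I(Z,S;Y)<I(X;Y)$ for every admissible $P_{S|Z}$. Indeed, $X'-(Z,S)-Y$ is a Markov chain, so this forces $I(X';Y)<I(X;Y)$. The general theorem of \cite{djl} assumes that $Y$ is a function of $(X,S)$ and that
\begin{equation*}
\max_{P_{S|Z}}H(X|Y,S)+\max_{P_{S|Z}}H(Y|X)<H(X|Z).
\end{equation*}
In that case
\begin{equation*}
H(Y|Z,S)=H(X|Z)-H(X|Y,Z,S)>H(Y|X),
\end{equation*}
which is our sufficient condition. Theorem~\ref{thm:channel} therefore attains their rates, including their secrecy rate $I_B-I(X;Z)$, with fast algorithms. It also covers noisy $W$ and adaptive probing.

If $Z$ is constant, a symmetric law in ${\cal J}$ is precisely a kernel $P_{S|X'}$ that symmetrizes $W$ within the state constraint, as in \cite{cn}. Suppose that there is none for $Q$, and fix $R>0$ below the corresponding $I_B$. Under any way of observing, $I(X;S,X')\le I_E$. By compactness, the hypotheses of Theorem~\ref{thm:channel} continue to hold with $R_0=R$ whenever $I_E$ is below a positive constant. Every such channel thus tolerates a jammer who has a positive rate of information about the codeword.

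\emph{Leakage with memory.} Let the input be binary and uniform, and let the adversary flip at most a fraction $p<1/2$ of the bits. Then $Y=X\oplus S$, and $I_B\ge1-h(p)$ by Fano's inequality. In a symmetric law, $X'\oplus S$ would differ from $X$ with probability at most $p$. This would force
\begin{equation*}
I_E\ge I(X;S,X')\ge1-h(p).
\end{equation*}
So the single condition $I_E<1-h(p)$ yields every rate below $1-h(p)$, which is optimal even against random errors. It also yields every secret rate below $1-h(p)-I_E$.

For instance, she may ask for $\rho n$ adaptively chosen parities of the codeword, with $\rho<1-h(p)$. The cells are affine subspaces, so $\nu=2$ and the time is $O(n^{2+\epsilon})$. She may instead evaluate any circuit of size $n^a$, $a\ge1$, with $\rho n$ output bits. The time is then $O(n^{a+\epsilon})$. In both cases she may compute without limit when choosing the errors.

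\emph{The wiretap channel of type II.} Consider finally the problem that motivated \cite{cuff}. The eavesdropper reads a fraction $\alpha$ of the inputs of a noisy memoryless channel. The semantic-security capacity is $\max[I(U;Y)-\alpha I(U;X)]$, over chains $U-X-Y$ \cite{gcp}.

Apply Theorem~\ref{thm:channel} with input $U$, with $\rho=0$, and with no states, letting the sender simulate the channel from $U$ to $X$. A probe either returns $X$ or returns nothing. The dependence of $W$ on $(a,z)$ accounts for the fact that $Y$ comes from the same $X$. Then $I_E=\alpha I(U;X)$ and $I_B=I(U;Y)$. Since $Y$ is independent of $A$, every law in ${\cal J}$ has
\begin{equation*}
I(U';Y)\le I(U';Y|A)\le I(U';Z|A)\le R .
\end{equation*}
No such law is symmetric when $R<I(U;Y)$. The capacity is therefore achieved in time $O(n^{1+\epsilon})$, with inverse-polynomial error and leakage in total variation, even if the eavesdropper picks her positions adaptively.

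It remains open whether Theorem~\ref{thm:channel} holds, in this generality, for explicit codes or with exponentially small errors.

\begin{thebibliography}{99}

\bibitem{wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, 1975.

\bibitem{cuff} P.~Cuff, ``Soft covering with high probability,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1605.06396.

\bibitem{han-verdu} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, 1993.

\bibitem{gcp} Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Semantic-security capacity for wiretap channels of type II,'' arXiv:1509.03619.

\bibitem{wang} C.~Wang, ``On the capacity of the binary adversarial wiretap channel,'' arXiv:1605.01330.

\bibitem{ruzomberka} E.~Ruzomberka, H.~Nikbakht, C.~G. Brinton, D.~J. Love, and H.~V. Poor, ``Derandomizing codes for the binary adversarial wiretap channel of type II,'' arXiv:2307.04222.

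\bibitem{chou} R.~A. Chou, ``Explicit wiretap channel codes via source coding, universal hashing, and distribution approximation, when the channels' statistics are uncertain,'' arXiv:2002.01924.

\bibitem{sarwate} A.~D. Sarwate, ``Coding against myopic adversaries,'' in \emph{Proc. IEEE ITW}, 2010.

\bibitem{djl} B.~K. Dey, S.~Jaggi, and M.~Langberg, ``Sufficiently myopic adversaries are blind,'' arXiv:1610.01287.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, 1988.

\bibitem{budkuley} A.~J. Budkuley, B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate, and C.~Wang, ``Symmetrizability for myopic AVCs,'' in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{gs} V.~Guruswami and A.~Smith, ``Optimal rate code constructions for computationally simple channels,'' \emph{J. ACM}, 2016.

\bibitem{dobrushin} B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate, and Y.~Zhang, ``Computationally efficient codes for strongly Dobrushin--Stambler nonsymmetrizable oblivious AVCs,'' in \emph{Proc. IEEE ISIT}, 2024.

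\bibitem{ss} R.~Shaltiel and J.~Silbak, ``Error correcting codes that achieve BSC capacity against channels that are poly-size circuits,'' in \emph{Proc. IEEE FOCS}, 2022.

\bibitem{li} S.~Li, P.~Krishnan, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``Computationally efficient codes for adversarial binary-erasure channels,'' in \emph{Proc. IEEE ISIT}, 2023.

\bibitem{ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, 1978.

\bibitem{lipton} R.~J. Lipton, ``A new approach to information theory,'' in \emph{Proc. STACS}, 1994.

\bibitem{spinal} J.~Perry, P.~A. Iannucci, K.~E. Fleming, H.~Balakrishnan, and D.~Shah, ``Spinal codes,'' in \emph{Proc. ACM SIGCOMM}, 2012.

\bibitem{tv} L.~Trevisan and S.~Vadhan, ``Extracting randomness from samplable distributions,'' in \emph{Proc. IEEE FOCS}, 2000.

\bibitem{nz} N.~Nisan and D.~Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, 1996.

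\bibitem{vadhan} S.~Vadhan, ``Constructing locally computable extractors and cryptosystems in the bounded-storage model,'' \emph{J. Cryptology}, 2004.

\bibitem{forney} G.~D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{justesen} J.~Justesen, ``On the complexity of decoding Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, 1976.

\bibitem{gathen} J.~von zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd ed. Cambridge University Press, 2013.

\bibitem{br} M.~Bellare and J.~Rompel, ``Randomness-efficient oblivious sampling,'' in \emph{Proc. IEEE FOCS}, 1994.

\end{thebibliography}

\end{document}
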